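# PAC Reinforcement Learning Without Resets from Realizable Advantages of Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a discounted Markov Decision Process with an arbitrary state space, explored along one unbroken trajectory. The learner receives a finite class $F$ of candidate advantage functions. We assume that $F$ contains the optimal one and has *advantage rank* at most $d$, a notion introduced here. With values normalized to $[0,1]$, our randomized algorithm is, with probability $1-\delta$, $\epsilon$-optimal on all but $\tilde O\big(d^5\ln(|F|/\delta)/(\epsilon^2(1-\gamma)^8)\big)$ timesteps of its infinite life. It needs no Bellman completeness, no mixing, and no class containing $V^*$ or $Q^*$.

Two families of problems are therefore PAC-MDP. In the first, the *effect* of actions is linear in known features, with a known norm bound, while the passive dynamics are arbitrary. In the second, $Q^*$ lies in a known finite class whose Bellman rank, taken over all roll-in policies, is small for each start distribution separately. We also show that resets cannot always be removed. A class can have constant Bellman-eluder dimension for every start distribution and still force $\Omega(|F|)$ mistakes on one trajectory. The guarantees are statistical, and the algorithm is not computationally efficient.

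## 1. Introduction

A reinforcement-learning agent must explore an unknown environment while being judged on the rewards it collects. Strehl, Li, Wiewiora, Langford and Littman (2006) showed that it can do so with neither a model nor a reset. In a finite MDP, their Delayed Q-learning acts near-optimally at all but $\tilde O(SA)$ timesteps of one infinite trajectory. They singled out the extension to infinite environments, by generalization, as their more important open problem.

The theory of generalization that followed is mostly episodic. Algorithms for low Bellman rank (Jiang et al., 2017; Du et al., 2021) hold one hypothesis fixed, restart it many times from the same distribution, and average temporal-difference errors. On a single trajectory this procedure is unavailable. The states the agent meets depend on what it has tried, and errors at different states can cancel. The general reset-free framework of He et al. (2024) avoids the difficulty by assuming a form of Bellman completeness.

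We remove resets without assuming completeness, and we also dispense with value functions. Let $\Delta^*(s,a)=V^*(s)-Q^*(s,a)$ be the *gap* of an action, the negative of its optimal advantage. If the agent were refunded $\Delta^*(s,a)$ at each step, every policy would earn exactly $V^*(s)$ from $s$. A candidate gap function $\Delta_g$ can thus be refuted by showing that, under its refunds, the choice of policy still matters. Let $J^\pi(s)\in\mathbb R^F$ list the expected refunded returns of policy $\pi$ from $s$, one for each candidate $g\in F$.

**Definition 1** *The* **advantage rank** *of $F$ is the dimension of the span of the vectors $J^\pi(s)-J^{\pi'}(s)$, over all states $s$ and policies $\pi,\pi'$.*

Only differences between policies at a common state appear, so anything the agent cannot influence cancels.

Theorem 1 shows that a realizable gap function and low advantage rank give a finite mistake bound, with the optimal exponent of $\epsilon$. Corollary 1 applies this to linear action effects, where $V^*$ may be arbitrarily complicated. Corollary 2 applies it to Bellman rank over all roll-in policies, without assuming that different start distributions share a factorization. Theorem 2 shows that no general conversion of episodic learners could give these results.

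## 2. Definitions and Notation

An MDP has a standard Borel state space $S$, a finite action set of size $A$, a transition kernel $P$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. Policies may be randomized and history dependent. All functions and tie-breaking rules are measurable. For every policy,

$$V^*(s)-V^\pi(s)=E_{s,\pi}\sum_{k\ge0}\gamma^k\Delta^*(s_k,a_k).\tag{1}$$

Each $g$ in the finite set $F$ has a function $\Delta_g(s,a)\in[0,1]$ and a deterministic stationary policy $\pi_g$ with $\Delta_g(s,\pi_g(s))=0$. Its *refund* at time $t$ is $c_t(g)=\Delta_g(s_t,a_t)$.

One application needs noisy refunds, so we allow more generally an observed vector $c_t\in[-b,b]^F$, with $b\ge1$. Given the past, the law of $(r_t,s_{t+1},c_t)$ must depend only on $(s_t,a_t)$. The mean refund $\bar c_g(s,a)$ must lie in $[-1,1]$ and vanish at $a=\pi_g(s)$. In the basic case, $b=1$ and $\bar c_g=\Delta_g$. Define

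$$J^\pi(s)(g)=E_{s,\pi}\sum_{k\ge0}\gamma^k\big(r_k+c_k(g)\big).$$

We say that $F$ is **$(d,\xi)$-admissible** if:

* **(R)** some $g^*\in F$ satisfies $|\Delta_{g^*}-\Delta^*|\le\xi$ and $|\bar c_{g^*}-\Delta^*|\le\xi$ everywhere;
* **(U)** some subspace $U\subseteq\mathbb R^F$ of dimension at most $d$ is within sup-norm distance $\xi$ of every vector $J^\pi(s)-J^{\pi'}(s)$.

The learner knows neither $g^*$ nor $U$. We write $\mathbf 1_g$ for the point mass at $g$, and $\mu v=\sum_f\mu(f)v(f)$ for a measure $\mu$ on $F$.

## 3. Learning Efficiently

The learner is given $F$, $d\ge1$, $b$, $\gamma$ and $\epsilon,\delta\in(0,1)$. It starts in an arbitrary state and acts forever.

Let $\mathcal H_t$ contain $s_t$ and everything that happened earlier, including the learner's past random choices. Write $E_t=E[\,\cdot\mid\mathcal H_t]$. Timestep $t$ is a *mistake* if

$$E_t\sum_{k\ge0}\gamma^kr_{t+k}<V^*(s_t)-\epsilon .$$

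The total number of mistakes is Kakade's (2003) sample complexity of exploration. A learner is *PAC-MDP* if, with probability $1-\delta$, this number is polynomial in the problem parameters. We require that $F$ enter only through $\ln|F|$. Sublinear regret does not imply this property, because it permits infinitely many mistakes.

## 4. Delayed Advantage Elimination

At each step the algorithm draws a hypothesis $f_t$ from a distribution $\mu_t$ and plays $a_t=\pi_{f_t}(s_t)$. The distribution is set by *monitors*. There is one monitor for each hypothesis $h\in F$ and each scale

$$\alpha\in\{\alpha_0,2\alpha_0,4\alpha_0,\dots\}\cap(0,1],\qquad \alpha_0=\epsilon/(6H).$$

Monitor $(h,\alpha)$ gathers data when $h$ claims that the agent is losing more than $\alpha$. After each block of data, it eliminates hypotheses.

### 4.1. Initialization

Put $B=2bH$, $K=2d(L+1)^2$ and $\ell=\ln(4|F|K^3/\delta)$. A monitor of scale $\alpha$ uses

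$$\sigma=\frac{\alpha}{10H},\quad \theta=\frac{\sigma}{18(L+1)d^{3/2}},\quad \beta=\frac{\theta}{3\sqrt{3K}},\quad \eta=\frac{\sigma}{40nB^2},\quad m=\Big\lceil\frac{67n^2B^2\ell}{\beta^2}\Big\rceil .$$

A subscript $0$ denotes the value at scale $\alpha_0$. Let $L$, and then $n$, be the least positive integers with

$$2^L\ge 5B\sqrt K/\theta_0,\qquad B\gamma^n\le\beta_0/4 .\tag{2}$$

Finally, set $\rho=\sigma_0/(2B)$ and $\xi=\beta_0/(4H)$.

The notation $\tilde O$ hides powers of $\ln(2bdH/\epsilon)$. We have $L=\tilde O(1)$, $n=\tilde O(H)$ and $1/\xi=\tilde O(d^2H^3/\epsilon)$. There are at most $L+1$ scales.

Each monitor holds a weight $w$, a set $G\subseteq F$ of survivors, and a Euclidean *instrument* vector $z(g)$ for every $g\in F$. Initially $w=1$, $G=F$, the instruments have no coordinates, and the first block is open. The hypothesis $f_0$ is arbitrary.

### 4.2. The Action Rule

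Let $F_t$ be the intersection of all survivor sets. If it is empty, the agent acts arbitrarily from then on. Otherwise choose any $g_t\in F_t$ and put

$$\iota_t=(1-\rho)\mathbf 1_{f_{t-1}}+\rho\,\mathbf 1_{g_t}.$$

A monitor $(h,\alpha)$ with an open block computes an objection $x_t$, an activity $\kappa_t$, and a proposal $q_t$:

$$x_t=\operatorname{clip}_{[0,1]}\Big(\frac1\alpha\sum_f\mu_t(f)\,\Delta_h(s_t,\pi_f(s_t))-1\Big),$$

$$\kappa_t=\gamma\kappa_{t-1}+(1-\gamma)x_t,\qquad q_t=\gamma\kappa_{t-1}\,\iota_t+(1-\gamma)x_t\,\mathbf 1_h .$$

At the first step of a block, $\kappa_{t-1}$ is read as $0$. Outside blocks, all three quantities are zero. The measure $q_t$ has mass $\kappa_t\le1$.

Indexing monitors by $j$, the algorithm chooses $\mu_t$ in the convex hull of $\iota_t$ and $\{\mathbf 1_g:g\in F_t\}$ so that

$$\sum_j\eta^jw_t^j\,(q_t^j-\kappa_t^j\mu_t)=0 .\tag{3}$$

Only monitors with $h\in F_t$ have open blocks. Hence the continuous map

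$$\mu\mapsto\frac{\mu+\sum_j\eta^jw_t^jq_t^j(\mu)}{1+\sum_j\eta^jw_t^j\kappa_t^j(\mu)}$$

sends this polytope into itself. By Brouwer's theorem it has a fixed point, which solves (3).

### 4.3. The Update Rule

At time $t+n$ the agent knows the vectors

$$C_t(g)=\sum_{k<n}\gamma^kc_{t+k}(g),\qquad Y_t(g)=C_t(g)+\sum_{k<n}\gamma^kr_{t+k}.$$

They satisfy $|C_t(g)|\le B/2$ and $|Y_t(g)|\le B$. Every monitor then sets

$$w_{t+n}=w_{t+n-1}+\eta\,w_tR_t,\qquad R_t=(q_t-\kappa_t\mu_t)\,C_t .\tag{4}$$

### 4.4. Maintenance of Survivors and Instruments

A block *closes* as soon as the sum of its $\kappa_t$ reaches $m$. This sum is therefore always at most $2m$. The monitor then waits for the block's last update (4) and forms the linear operator

$$(\hat Dv)(g)=\frac1m\sum_{t\in\text{block}}\kappa_t\,\big(\mu_tv-v(f_t)\big)\,Y_t(g).$$

It acts coordinatewise on vector-valued $v$. The monitor replaces $G$ and $z$ by

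$$G'=\{g\in G:\ \|(\hat Dz)(g)\|_2\le3\beta\},\tag{5}$$

$$z'(g)=\Big(z(g),\ \ \frac{(\hat Dz)(g)}{\theta},\ \ \Big(\sqrt{\frac{\kappa_t}{3Km}}\,\frac{Y_t(g)}{B}\Big)_{t\in\text{block}}\Big),\tag{6}$$

and resets its weight to $1$. From that moment, its next block opens at the first time $t$ with $f_{t-1}\in G'$.

A monitor stops permanently once it has processed $K$ blocks or its own hypothesis has left $F_t$. Pending updates (4) are still applied.

These rules maintain two invariants:

* During a block, $\mu_t$ is supported on the monitor's $G$. This follows by induction from $F_t\subseteq G$.
* $\|z(g)\|_2\le1$ on $G$. Each block adds at most $1/(3K)+2/(3K)$ to a survivor's squared norm.

### 4.5. Discussion

For the true hypothesis, the refunded return is uncorrelated with every function of the random draw $f_t$. Test (5) checks this property. The difficulty is to find functions of $f_t$ that expose false hypotheses. The useful functions lie in the unknown space $U$, and the same hypothesis may never be drawn twice.

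Rule (6) makes each block's test statistics the next block's instruments. This resembles power iteration: division by $\theta$ keeps noise bounded and amplifies persistent correlation. The weights ensure that such correlation is present whenever the agent keeps making mistakes.

## 5. Analysis

### 5.1. Space and Computational Complexity

Test (5) depends on $z$ only through its Gram matrix. The algorithm can therefore store a number of reals that is polynomial in $|F|$, $n$ and $L$, regardless of the number of states or the elapsed time. However, it enumerates $F$ and solves a fixed-point problem at every step. We claim neither computational efficiency nor the small memory of Delayed Q-learning.

### 5.2. Sample Complexity

**Theorem 1** *Suppose $F$ is $(d,\xi)$-admissible for the $\xi$ of Section 4.1. In the basic case, it suffices that $F$ contain $\Delta^*$ and have advantage rank at most $d$. With probability at least $1-\delta$, Delayed Advantage Elimination makes at most*

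$$\tilde O\Big(\frac{b^2d^5\ln(2|F|/\delta)}{\epsilon^2(1-\gamma)^8}\Big)$$

*mistakes.*

We associate with each block a linear map on $U$. For a monitor of $g^*$, every closed block has a map of large trace (Lemma 4), but fewer than $K$ blocks can have that property (Lemma 5). We begin with two auxiliary facts, proved in the Appendix.

**Lemma 1** *Let $\kappa_t\in[0,1]$ be $\mathcal H_t$-measurable, with $\sum_t\kappa_t\le2m$. Let $X_t$ be $\mathcal H_{t+n}$-measurable vectors in a separable Hilbert space, with $\|X_t\|\le2B\kappa_t$. Then $\|\sum_t(X_t-E_tX_t)\|\le\beta m$, except with probability $2e^{-\ell}$.*

**Lemma 2** *Every closed block satisfies $\sum_tR_t\le2\sigma m$.*

**The block operator.** Given $\mathcal H_t$ and $f_t=f$, the learner's future behavior is a policy started at $s_t$. Let $J_t^f\in\mathbb R^F$ be its vector of expected refunded returns, and put

$$e_t^f=\sum_{f'}\mu_t(f')J_t^{f'}-J_t^f .$$

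By (1) and (R), $|e_t^f(g^*)|\le2\xi H$. By (U) and convexity, there is $u_t^f\in U$ with $\|u_t^f-e_t^f\|_\infty\le\xi$. It satisfies $\|u_t^f\|_\infty\le4H$.

Write $\|v\|_G=\max_{g\in G}\|v(g)\|$. If $v$ is known when the block opens, then for each $g$,

$$\Big\|E_t\big[(\mu_tv-v(f_t))Y_t(g)\big]-\sum_f\mu_t(f)v(f)e_t^f(g)\Big\|\le2B\gamma^n\|v\|_G .\tag{7}$$

The only discrepancy is the truncation of $Y_t$. For scalar $v$, define

$$Dv=\frac1m\sum_{t\in\text{block}}\kappa_t\sum_f\mu_t(f)v(f)\,u_t^f .$$

Then $Dv\in U$ and $\|Dv\|_\infty\le8H\|v\|_G$. On $U$, the map $v\mapsto v(f)u$ has trace $u(f)$. So the trace of $D$ restricted to $U$ obeys

$$\operatorname{tr}D\ge\frac1m\sum_t\kappa_t\tau_t-2\xi,\qquad \tau_t:=\sum_f\mu_t(f)e_t^f(f).\tag{8}$$

**Measuring progress.** For a monitor in state $(G,z)$ and $i=0,\dots,L$, define a norm on $U$ by

$$N_i(u)=\min_y\Big\{\|u-\langle y,z\rangle\|_G+2^{-i}\|y\|_2\Big\}+\frac{\theta}{8H}\|u\|_\infty .$$

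It is small when the instruments approximate $u$ on the survivors using small coefficients. We have $N_{i+1}\le N_i$. No update increases $N_i$, because $G$ shrinks and $z$ gains coordinates.

We use the following theorem of Kiefer and Wolfowitz (1960). For a compact spanning subset of $\mathbb R^k$, some probability distribution $p$ on at most $k(k+1)/2$ of its points maximizes $\det\Sigma$, where $\Sigma=\sum_up(u)uu^\top$. Every $u$ in the set then satisfies $u^\top\Sigma^{-1}u\le k$.

Fix a basis of $U$. Let $p_i,\Sigma_i$ be such a design for the unit ball of $N_i$, and put $\Phi_i=\ln\det\Sigma_i$. If $U=\{0\}$, the constructions below are vacuous and $\operatorname{tr}D=0$.

There are *linear* maps $y_i$ on $U$ such that

$$\|u-\langle y_i(u),z\rangle\|_G+2^{-i}\|y_i(u)\|_2\le\sqrt d\,N_i(u).\tag{9}$$

For $i=0$, take $y_0=0$. This works because $\|z\|_G\le1$ implies $\|u\|_G\le N_0(u)$.

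For $i\ge1$, choose a minimizer $y^x$ in the definition of $N_i(x)$ for each support point $x$ of $p_i$. Every $u$ equals $\sum_xp_i(x)(x^\top\Sigma_i^{-1}u)\,x$. Define $y_i(u)$ to be the same combination of the $y^x$. By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $(u^\top\Sigma_i^{-1}u)^{1/2}\le\sqrt d\,N_i(u)$. This proves (9).

Now define linear maps from $U$ to $\mathbb R^F$ by

$$\Pi_iu=\langle y_{i+1}(u)-y_i(u),z\rangle\quad(i<L),\qquad \Pi_Lu=u-\langle y_L(u),z\rangle .$$

They satisfy $\sum_i\Pi_iu=u$. A *probe* is a function $\Pi_ix$ with $x$ in the support of $p_i$. There are at most $(L+1)d^2$ probes, all determined when the block opens.

Finally, for a monitor of $g^*$, put

$$X_t=\kappa_t\big(\mu_tC_t-C_t(f_t)+c_t(f_t)\big)-(1-\gamma)x_tC_t(g^*).\tag{10}$$

**Event A1** *No monitor eliminates $g^*$, and every closed block of every monitor of $g^*$ satisfies:*

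* *(a) $\|\hat Dv-Dv\|_\infty\le\theta\|v\|_G$ for each probe $v$;*
* *(b) $\sum_t(X_t-E_tX_t)\le\beta m$;*
* *(c) unless it is the $K$th block, the next block opens within $n+\ell/\rho+2$ steps.*

**Lemma 3** *A1 has probability at least $1-\delta/2$.*

**Proof:** Fix a monitor and a block number, and regard $\kappa_t$ as zero outside that block.

Apply Lemma 1 to $\kappa_t(\mu_tz-z(f_t))Y_t(g^*)$. Together with (7), it gives

$$\|(\hat Dz)(g^*)\|_2\le\beta+4\xi H+4B\gamma^n\le3\beta ,$$

so $g^*$ passes test (5).

The same argument applies to each coordinate of $\hat Dv$ for each normalized probe $v$. It gives error at most $\beta+2\xi+4B\gamma^n\le\theta$, which is (a). Since $|X_t|\le2B\kappa_t$, Lemma 1 also gives (b).

While $F_t$ is nonempty, $\mu_t(F_t)\ge\rho$. After the test, each step therefore allows the next block to open with probability at least $\rho$. The chance that $g^*$ survives but (c) fails is at most $e^{-\ell}$.

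We have used at most $|F|(L+1)K\big((L+1)d^2+3\big)\le|F|K^3$ events. Each fails with probability at most $2e^{-\ell}$, and a union bound finishes the proof. □

**Lemma 4** *On A1, every closed block of a monitor $(g^*,\alpha)$ has $\operatorname{tr}D\ge2\sigma$.*

**Proof:** Substituting the definition of $R_t$ into (10) gives

$$X_t=-R_t+\gamma\kappa_{t-1}\,\iota_tC_t-\kappa_t\big(C_t(f_t)-c_t(f_t)\big).$$

Here $\iota_tC_t$ is within $\rho B$ of $C_t(f_{t-1})$. Also, $C_t-c_t$ is within $B\gamma^n$ of $\gamma C_{t+1}$. Hence

$$X_t\ge-R_t+\gamma\kappa_{t-1}C_t(f_{t-1})-\gamma\kappa_tC_{t+1}(f_t)-\kappa_t(\rho B+B\gamma^n).$$

The two middle terms telescope over the block. By Lemma 2,

$$\sum_tX_t\ge-2\sigma m-B-2m(\rho B+B\gamma^n)\ge-5\sigma m .\tag{11}$$

We next bound $E_tX_t$, using three observations.

* $E_tc_t(f_t)=0$, because $a_t=\pi_{f_t}(s_t)$.
* Rewards cancel between coordinates, so $\mu_tC_t-C_t(f_t)=\mu_tY_t-Y_t(f_t)$. Its conditional mean is at most $\tau_t+2B\gamma^n$.
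* If $x_t>0$, then $E_t\Delta^*(s_t,a_t)\ge\alpha-\xi$. Later true gaps are nonnegative, so (R) gives $E_tC_t(g^*)\ge\alpha-2\xi H>0$.

It follows that

$$E_tX_t\le\kappa_t(\tau_t+2B\gamma^n)-x_t(\alpha/H-2\xi).$$

Summing the recursion for $\kappa_t$ over any initial part of a block gives

$$\sum_t\kappa_t\le\sum_tx_t\le\sum_t\kappa_t+H.\tag{12}$$

In particular, $\sum_tx_t\ge m$ in a closed block. Combining this with (8), (11) and A1(b),

$$\operatorname{tr}D\ge\alpha/H-5\sigma-\beta-4B\gamma^n-4\xi\ge10\sigma-8\sigma .\qquad\square$$

**Lemma 5** *On A1, a monitor of $g^*$ has fewer than $K$ closed blocks with $\operatorname{tr}D>\sigma$.*

**Proof:** Fix a closed block, and mark quantities after its update with primes. We first show that

$$N_i'(D\Pi_ix)\le6\theta\sqrt d\qquad\text{for every $x$ in the support of }p_i.\tag{13}$$

Put $v=\Pi_ix$. Suppose $\hat Dv=\langle y',z'\rangle$ for some $y'$. Then A1(a) and $\|Dv\|_\infty\le8H\|v\|_G$ give

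$$N_i'(Dv)\le2\theta\|v\|_G+2^{-i}\|y'\|_2 .\tag{14}$$

If $i<L$, then $v=\langle y,z\rangle$ with $y=y_{i+1}(x)-y_i(x)$. Applying (9) at levels $i$ and $i+1$,

$$\|v\|_G+2^{-i}\|y\|_2\le\sqrt d\,\big(N_i(x)+2N_{i+1}(x)\big)\le3\sqrt d .$$

Since $\hat Dv=\langle y,\hat Dz\rangle$, we may take $y'=\theta y$ on the middle coordinates of (6). Then (14) gives (13).

If $i=L$, then $\|v\|_G\le\sqrt d$ by (9). The function $\hat Dv$ is a combination of the last coordinates of (6), with coefficients $B\sqrt{3K\kappa_t/m}\,(\mu_tv-v(f_t))$. By (2), their Euclidean norm is at most $5B\sqrt K\|v\|_G\le2^L\theta\|v\|_G$. Again (14) gives (13).

Now suppose that, at every level $i$, the unit ball of $N_i'$ lies inside $\{u:u^\top\Sigma_i^{-1}u\le9d\}$. The map $D\Pi_i$ sends $U$ into $U$. By Cauchy–Schwarz and (13),

$$\operatorname{tr}(D\Pi_i)=\sum_xp_i(x)\,x^\top\Sigma_i^{-1}D\Pi_ix\le\sqrt d\cdot3\sqrt d\cdot6\theta\sqrt d .$$

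Summing over levels gives $\operatorname{tr}D\le18(L+1)\theta d^{3/2}=\sigma$.

Thus, if $\operatorname{tr}D>\sigma$, some new unit ball contains a point $u$ with $u^\top\Sigma_i^{-1}u>9d$. Give that point mass $1/(d+1)$ and give $p_i$ the remaining mass. This is a design on the new ball, and its determinant exceeds $\det\Sigma_i$ by a factor of at least

$$\Big(\frac d{d+1}\Big)^{d}\Big(1+\frac{u^\top\Sigma_i^{-1}u}{d}\Big)>\frac{10}{e}>e .$$

So $\Phi_i$ rises by more than $1$.

No $\Phi_i$ ever falls. At all times,

$$\frac\theta{8H}\|u\|_\infty\le N_i(u)\le\Big(1+\frac\theta{8H}\Big)\|u\|_\infty ,$$

so the total rise of $\Phi_i$ is at most $2d\ln(1+8H/\theta)\le2dL$. At most $2dL(L+1)<K$ blocks can therefore have $\operatorname{tr}D>\sigma$. □

#### 5.2.1. Proof of the Main Result

**Proof of Theorem 1:** Assume A1. By Lemmas 4 and 5, each monitor $(g^*,\alpha)$ closes fewer than $K$ blocks, and so never stops.

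Put $\bar\Delta_t=E_t\Delta^*(s_t,a_t)$. If $\bar\Delta_t>3\alpha$ while this monitor has an open block, then $x_t=1$. By (12), that occurs at most $3m$ times per block, including a block that never closes. Adding the steps between blocks,

$$\#\{t:\bar\Delta_t>3\alpha\}\le K(3m+n+\ell/\rho+2).$$

Let $\lambda_t=\bar\Delta_t\,\mathbb I[\bar\Delta_t>3\alpha_0]$. Each nonzero $\lambda_t$ lies in $(3\alpha,6\alpha]$ for some scale. Since $m$ is proportional to $\alpha^{-2}$ up to rounding, summing over scales gives

$$\sum_t\lambda_t\le\Lambda:=O\big(K(\alpha_0m_0+n+\ell/\rho)\big)=\tilde O(b^2d^5H^7\ell/\epsilon).$$

It remains to pass from gaps to mistakes. Put $Z_t=\sum_{k<n}\gamma^k\lambda_{t+k}\in[0,H]$. We have $3\alpha_0H=\epsilon/2$ and $H\gamma^n\le\epsilon/4$. By (1), every mistake therefore has $E_tZ_t\ge\epsilon/4$.

A random variable $Z\in[0,1]$ satisfies $Ee^{-Z}\le e^{-EZ/2}$. Hence, along each residue class of $t$ modulo $n$, the running product of $\exp\big(E_tZ_t/(2H)-Z_t/H\big)$ is a nonnegative supermartingale. Apply Ville's inequality to the $n$ classes. With probability at least $1-\delta/2$,

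$$\sum_tE_tZ_t\le2\sum_tZ_t+2nH\ln(2n/\delta).$$

On A1, $\sum_tZ_t\le H\Lambda$. With probability at least $1-\delta$, the number of mistakes is thus at most $8H\big(\Lambda+n\ln(2n/\delta)\big)/\epsilon$. □

The exponent of $\epsilon$ cannot be improved. Take $\gamma=0$, one state, and two Bernoulli actions with means $\frac12\pm2\epsilon$ in unknown order. Every action distribution is a mistake for at least one order, and telling the orders apart takes $\Omega(\epsilon^{-2})$ samples.

### 5.3. Consequences

An MDP has *linear action effects* with known features $\phi(s,a)\in\mathbb R^d$, $\|\phi\|_2\le1$, if for all $s,a,a'$,

$$P(\cdot|s,a)-P(\cdot|s,a')=\langle\phi(s,a)-\phi(s,a'),\psi(\cdot)\rangle,$$

$$E[r|s,a]-E[r|s,a']=\langle\phi(s,a)-\phi(s,a'),\vartheta\rangle .$$

Here $\vartheta$ is an unknown vector and $\psi$ is an unknown vector of finite signed measures. The dynamics and rewards under a reference policy need have no structure. Linear MDPs (Jin et al., 2020) are a special case.

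**Corollary 1** *Suppose the MDP has linear action effects, and $\omega^*=\vartheta+\gamma\int V^*d\psi$ has norm at most a known $W$. Then some learner makes at most $\tilde O\big(d^5H^8(d\ln(2+W)+\ln(1/\delta))/\epsilon^2\big)$ mistakes, with probability at least $1-\delta$.*

**Proof:** Put $\Delta_\omega(s,a)=\max_{a'}\langle\phi(s,a')-\phi(s,a),\omega\rangle$, so that $\Delta^*=\Delta_{\omega^*}$. Let $F$ be a $(\xi/2)$-net inside the known set $\{\omega:\|\omega\|_2\le W,\ \Delta_\omega\le1\}$. Then (R) holds, and we can take $\ln|F|\le d\ln(1+4W/\xi)$.

Fix a deterministic stationary policy $\pi_0$. Let $V_\omega$ be its value under the rewards $r+\Delta_\omega$. For these rewards, the advantage of action $a$ over $\pi_0$ at $s$ is

$$\langle\phi(s,a)-\phi(s,\pi_0(s)),\,\zeta(\omega)\rangle,\qquad \zeta(\omega)=\vartheta-\omega+\gamma\textstyle\int V_\omega\,d\psi .$$

The difference $J^\pi(s)-J^{\pi_0}(s)$ is the expected discounted sum of these advantages along $\pi$. It therefore lies in the span of the $d$ coordinate functions of $\zeta$, which proves (U). Apply Theorem 1. □

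For the second consequence, let $F$ be a finite class of functions $g(s,a)\in[0,1]$, with greedy policies $\pi_g$ and values $V_g$. Write

$$(Tg)(s,a)=E[r+\gamma V_g(s')\mid s,a],\qquad \mathcal E_g=g-Tg .$$

For a start distribution $\nu$ and a depth $k\ge0$, form a matrix with one row for every policy $\pi$ and one column for every $g$. Its entries are $E_{\nu,\pi}\,\mathcal E_g(s_k,a_k)$ in the *Q-type* case and $E_{\nu,\pi}\,\mathcal E_g(s_k,\pi_g(s_k))$ in the *V-type* case. The *Bellman rank from $\nu$* is its largest rank over $k$. We use all roll-in policies, whereas Jiang et al. (2017) use only greedy ones.

**Corollary 2** *Suppose $Q^*\in F$ and the Bellman rank, over all roll-in policies, is at most $d$ from every finitely supported $\nu$. Then some learner satisfies the following with probability at least $1-\delta$.*

1. *For Q-type rank, it makes $\tilde O(d^5H^{13}\ln(2|F|/\delta)/\epsilon^2)$ mistakes.*
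2. *For V-type rank, it makes $\operatorname{poly}(A,d,H,1/\epsilon,\ln(2|F|/\delta))$ mistakes.*

The second case includes low-rank and block MDPs with unknown features, provided $Q^*\in F$.

**Proof:** Let $M_k(s,\pi)\in\mathbb R^F$ be the row for start state $s$. Let $U_k$ be the span of all differences $M_k(s,\pi)-M_k(s,\pi')$. We claim that $\dim U_k\le d$.

Take any $d+1$ such differences, and let $\nu$ be uniform on their start states. Consider two policies that follow $\pi$ and $\pi'$ when started at $s$ and agree when started elsewhere. Their rows for $\nu$ differ by $\nu(s)\big(M_k(s,\pi)-M_k(s,\pi')\big)$. So all $d+1$ differences lie in one row space of dimension at most $d$, proving the claim.

Put $U=\sum_{k<n'}U_k$, where $2H\gamma^{n'}\le\xi/2$. As $1/\xi$ is polynomial in the rank parameter $dn'$, we can take $n'=\tilde O(H)$. In both cases set $\Delta_g=V_g-g$.

*Q-type.* Use the basic refunds. Telescoping gives

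$$J^\pi(s)(g)=V_g(s)-\sum_k\gamma^kM_k(s,\pi)(g).\tag{15}$$

Hence $F$ is $(dn',\xi)$-admissible, and Theorem 1 applies.

*V-type.* With probability $p$, replace the intended action $a$ by a uniform action $\tilde a$. Regard this replacement as part of the environment, and use the refund

$$c(g)=\frac{(1-p)A}{p}\,\mathbb I[\text{replaced}]\,\big(\mathbb I[\tilde a=\pi_g(s)]-\mathbb I[\tilde a=a]\big)\big(r+\gamma V_g(s')\big).$$

We may take $b=A/p$. The mean refund is $(1-p)\big((Tg)(s,\pi_g(s))-(Tg)(s,a)\big)$, which vanishes at $a=\pi_g(s)$.

The mean of $r+c(g)+\gamma V_g(s')$ is within $p$ of $(Tg)(s,\pi_g(s))$. So (15) holds up to error $pH$, with V-type rows of the policy actually executed. The replacement also changes $Q^*$ by at most $pH$. Thus (R) holds with tolerance $3pH$, and (U) holds with tolerance $2pH+\xi/2$.

Run the algorithm at accuracy $\epsilon/2$ with $p\le\xi/(4H)$. Since $\xi$ depends only polylogarithmically on $b$, we can take $1/p$ polynomial. The replacement lowers $V^*$ by at most $pH\le\epsilon/2$, so Theorem 1 gives the result. □

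### 5.4. Resets Cannot Always Be Removed

Recall the Q-type Bellman-eluder dimension of Jin et al. (2021). Fix a start distribution and a depth, and consider the rows $M(\pi_f,\cdot)$ of the greedy policies. The dimension at scale $\epsilon$ is the greatest length of a sequence of these rows with the following property. For some $\epsilon'\ge\epsilon$, each row has an entry of magnitude above $\epsilon'$ in a column where the earlier rows have Euclidean norm at most $\epsilon'$.

**Theorem 2** *For every $N\ge6$ there are a class $F$ of $N$ functions and a family of MDPs, with $N$ actions, $\gamma=1/2$ and $Q^*\in F$, such that:*

1. *From every distribution on reachable states, the Bellman-eluder dimension is at most $145$ at every scale and depth. Moreover, $O(\epsilon^{-1}\ln(N/\delta))$ one-step episodes suffice to find an $\epsilon$-optimal policy for that distribution, with probability $1-\delta$.*
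2. *Every reset-free learner, in some MDP of the family, makes at least $\lfloor N/6\rfloor$ mistakes at $\epsilon=1/32$, with probability at least $1/2$.*

**Proof:** An MDP is specified by a secret action $a^*$ and a matrix $\chi\in\{\pm1\}^{N\times N}$. A nonterminal state consists of a set $Z$ of *used* actions, the columns $\chi(\cdot,g)$ for $g\in Z$, and a display $y\in\{-1,0,1\}^N$. Initially $Z=\emptyset$ and $y=0$. Put $v_g=3/8+y_g/16$. The actions behave as follows.

* Action $a^*$ pays $v_{a^*}$ and leads to an absorbing terminal state with zero reward.
* An unused action $a\ne a^*$ pays $0$ and joins $Z$. The new display is the row $\chi(a,\cdot)$, with entry $a^*$ replaced by a fresh random sign.
* A used action pays $1/16$ and sets the display to $0$.

There is one hypothesis for each action $g$. It is zero at the terminal state, and elsewhere takes these values:

| $g(s,a)$ | $a\in Z$ | $a\notin Z,\ a\ne g$ | $a=g\notin Z$ |
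|---|---|---|---|
| $g\notin Z$ | $1/4$ | $3/16$ | $v_g$ |
| $g\in Z$ | $1/8$ | $1/16-\chi(a,g)/32$ | not applicable |

All entries can be read from the state, so $F$ does not depend on the MDP. The policy $\pi_g\equiv g$ is greedy for $g$. Hypothesis $a^*$ satisfies the Bellman optimality equation at every reachable state, so it equals $Q^*$.

*Part 1.* A used action gives every hypothesis zero Bellman error. An unused action $f\ne a^*$ gives error $-\chi(f,g)/32$ to each $g\notin\{f,a^*\}$, and an error in $[1/4,3/8]$ to $f$ itself. So in any row $\pi_f$ with $f\ne a^*$, the errors of all false hypotheses have magnitudes within a factor $12$ of each other.

In a sequence as in the definition, each such row therefore exceeds $\epsilon'/12$ in magnitude in every false column. At most $143$ of them can precede another row. The row of $a^*$ occurs at most once, so the length is at most $145$.

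To learn with resets, we may assume that the start is nonterminal with probability at least $\epsilon$, since otherwise every policy is $\epsilon$-optimal. Sample $O(\epsilon^{-1}\ln(N/\delta))$ starts, and choose an action $f$ that is unused in all the nonterminal ones. One exists, because $a^*$ is never used. With probability $1-\delta/2$, a fresh start is nonterminal with $f$ unused with probability at least $\epsilon/2$.

Now play $f$ from $O(\epsilon^{-1}\ln(2/\delta))$ fresh starts, keeping those of this kind. With probability $1-\delta/2$, either $f$ terminates, so that $f=a^*$, or two displays differ. They can differ only in coordinate $a^*$.

*Part 2.* Draw $a^*$ and $\chi$ uniformly. Compare the trajectory with a null process in which no action is secret and no entry is replaced. Each row is displayed at most once, and column $a^*$ is never revealed separately. The two processes can therefore be coupled to agree until $a^*$ is played, with the null process independent of $a^*$.

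At each of its first $\lfloor N/6\rfloor$ steps, mark the action played and every action whose conditional probability is at least $1/2$. At most $N/2$ actions are marked, so $a^*$ is unmarked with probability at least $1/2$.

On that event, each of these steps has conditional probability above $1/2$ of choosing an action with gap at least $1/16$. By (1), each is a mistake. Averaging over $(a^*,\chi)$ gives a fixed MDP with the claimed property. □

## 6. Related Work

The protocol and criterion are those of Kakade (2003) and Strehl et al. (2006). From Delayed Q-learning we take the plan of updating only after a full batch and bounding the number of updates.

Bellman rank is due to Jiang et al. (2017), with extensions by Du et al. (2021) and Jin et al. (2021). Regret bounds without completeness were obtained by Dong et al. (2020), Foster et al. (2023) and Liu et al. (2025). These general guarantees assume realizable value functions and use repeated episodes from a fixed start distribution. He et al. (2024) treat a single trajectory under generalized completeness and bound average-reward regret. We know of no earlier published PAC-MDP bound under the hypotheses of Theorem 1 or of either corollary. Our powers of $d$ and $H$ are worse than the best episodic ones.

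Several ingredients come from elsewhere.

* Modeling gaps in place of values, and testing refunded returns against randomized actions, go back to Murphy (2003) and to Robins's (2004) g-estimation.
* For $\gamma=0$, linear action effects reduce to the semiparametric bandits of Greenewald et al. (2017) and Krishnamurthy et al. (2018), who also center the action.
* Bradtke and Barto (1996) used instrumental variables for temporal-difference errors.
* Rules (3) and (4) adapt the time-selection regret method of Blum and Mansour (2007).
* The norms $N_i$ are regularized K-functionals, and the maps $\Pi_i$ follow the dyadic decomposition of real interpolation (Bergh & Löfström, 1976).
* The use of volume as a measure of progress follows Jiang et al. (2017).

To our knowledge, the recursive instruments (6) and the two trace bounds are new.

## 7. Conclusion

When the optimal advantage is realizable and the advantage rank is small, one trajectory suffices for PAC learning, even if the value function itself is too complicated to learn. Episodic learnability alone does not give this conclusion.

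Three questions remain. We have not determined the right powers of $d$ and $H$. We do not know whether Corollary 2 holds when only greedy roll-ins have low rank. Finally, it is open whether linear action effects admit a PAC-MDP learner that runs in polynomial time.

## Appendix: Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $a$, and has total conditional variance at most $v$. Then its norm ever reaches $y$ with probability at most $2\exp\big(-y^2/(2v+2ay/3)\big)$.

Define the martingale differences

$$M_s=\sum_{s-n<t\le s}(E_{s+1}X_t-E_sX_t).$$

All the series converge absolutely, so $\sum_sM_s=\sum_t(X_t-E_tX_t)$.

Put $k_s=\sum_{s-n<t\le s}\kappa_t$. This is $\mathcal H_s$-measurable and at most $n$. We have $\|M_s\|\le4Bk_s$ and $\sum_sk_s^2\le n\sum_sk_s\le2n^2m$. Take $a=4nB$, $v=32n^2B^2m$ and $y=\beta m$. The failure probability is at most

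$$2\exp\big(-\beta^2m/(67n^2B^2)\big)\le2e^{-\ell}.\qquad\square$$

**Proof of Lemma 2:** Put $u=2\eta B$, so that $nu\le1/8$ and $|\eta R_t|\le u\kappa_t$. We show by induction that each update (4) multiplies the weight by a factor in $[1-2u,1+2u]$.

This is immediate if $\kappa_t=0$. Otherwise, no reset occurs between time $t$ and the update for $t$. By the induction hypothesis, the ratio $\varrho=w_t/w_{t+n-1}$ satisfies $\varrho\le4/3$ and $|\varrho-1|\le3nu$. The update factor is $1+\varrho\eta R_t$, which lies in the required interval. In particular, all weights stay positive.

Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\ln(1+\varrho\eta R_t)\ge\eta R_t-3nu^2\kappa_t-2u^2\kappa_t\ge\eta R_t-20n\eta^2B^2\kappa_t .$$

By (3), the updates for time $t$ sum to zero over all monitors. Each reset adds at most $1$ to the total weight. The total therefore never exceeds $|F|(L+1)(K+1)\le e^\ell$.

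A monitor begins each block with weight $1$ and has weight at most $e^\ell$ after the block's last update. Summing the previous inequality over the block gives

$$\sum_tR_t\le\ell/\eta+40n\eta B^2m\le2\sigma m .\qquad\square$$
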